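\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Stability of material flow systems on arbitrary networks:\\
when can topology overcome May's bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control effort that stabilises a material flow network is fixed, up to an
additive constant, by the largest real part $s$ of the eigenvalues of its
coupling matrix. For Gaussian couplings we bound $s$ on arbitrary graphs with
$N$ nodes. The relevant feature of the graph depends on the sign of the
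correlation $\Gamma$ between reciprocal couplings. If $\Gamma>0$ and the
maximal degree $\Delta$ is at least $\log N$, then $s$ is of order
$\sqrt\Delta$ with high probability. If $\Gamma=0$, then with probability at
least $1/8$ a real eigenvalue exceeds a constant times $\sqrt\Lambda$, where
$\Lambda$ is the largest adjacency eigenvalue; this order is correct up to a
factor $\sqrt{\log N}$. If $\Gamma<0$, then $s=O(\sqrt{K/|\Gamma|}\log N)$ with
high probability, where $K$ is the degeneracy, however large the hubs are.
Thus, at mean degree $c\ge\log N$, no topology reliably improves on May's order
$s\sim\sqrt c$ when $\Gamma\ge0$. For every fixed $\Gamma<0$ nested networks do
so whenever $c=o(N/\log^4N)$, and with high probability their spectrum is
purely imaginary up to $c$ of order $\sqrt N/\log^{3/2}N$. These results
concern independent links, with the flux balanced by one auxiliary unit. The
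bounds for $\Gamma=0$ (with leaves deleted from the graph) and the imaginary
spectrum also hold when the flux is balanced by centring each row.
\end{abstract}

\section{Introduction}

A production network can be made more stable in two ways. Its units can react
more strongly to imbalances, or the links between them can be arranged
differently. May's argument \cite{May} quantifies the first option: in a large
random system with $c$ links per unit, the damping has to grow like $\sqrt c$.
It leaves open how much can be gained from the second.

Anand and Galla \cite{AG} took up this question for the flow model of Helbing
et al.\ \cite{Helbing}. They drew Gaussian input-output coefficients, with a
correlation $\Gamma$ between the two directions of a link, and derived the
phase diagram of highly connected Erd\H{o}s--R\'enyi (ER) graphs from the
elliptic law \cite{Sommers}. Small-world and Barab\'asi--Albert (BA) networks
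\cite{WS,BA} were examined numerically. At $N=100$ and $\Gamma=0$ the BA
networks were more stable than ER graphs, which led to the tentative suggestion
that scale-free structure is beneficial.

Later calculations by the methods of statistical physics cover particular
random graph ensembles \cite{NM,MCN,Baron}. Baron \cite{Baron} found that weak
degree heterogeneity in an uncorrelated network is stabilising for
$\Gamma<1-\sqrt2$ and destabilising above this value. Nestedness has been
reported to destabilise mutualistic communities \cite{AT} and to stabilise
bipartite food webs \cite{LH}. On the rigorous side, the spectral radius of a
matrix with independent entries is known when all variances are comparable
\cite{AEK}. For sparse matrices with independent entries there are upper bounds
\cite{BBK,Han}, and a matching lower bound for symmetric doubly stochastic
variance profiles of polynomial bandwidth \cite{Han}. Han and Song \cite{HS}
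proved the elliptic law on all regular graphs of diverging degree, and
described the eigenvalue density for general profiles with independent entries.
These results do not decide the stability of an irregular network. A density
does not see the few eigenvalues created by hubs, and an eigenvalue of large
modulus need not have a large real part.

The purpose of this paper is to treat all graphs at once. We bound the leading
eigenvalue from both sides in terms of the maximal degree when $\Gamma>0$
(provided this degree is at least $\log N$), and in terms of the largest
adjacency eigenvalue when $\Gamma=0$ (up to a logarithmic factor, and with a
lower bound that holds with probability at least $1/8$). When $\Gamma<0$ we
bound it from above in terms of the degeneracy, again up to a logarithm. We
then show that $\Gamma=0$ is the exact boundary for the existence of
topologies that improve on May's order $\sqrt c$, in the range
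$\log N\le c\ll N/\log^4N$. Most of this requires independent links; the
statements that also hold for the row-centred matrices of \cite{AG} are marked
as such.

Section~\ref{sec:model} defines the model. Section~\ref{sec:sol} reduces
stability to the leading eigenvalue and states the bounds for arbitrary graphs.
Section~\ref{sec:res} applies them to the networks of \cite{AG} and introduces
the nested networks. Section~\ref{sec:con} lists open questions. The proofs of
the four theorems are in Appendices~\ref{app:pos}--\ref{app:nest}.

\section{Model Definitions}\label{sec:model}

\subsection{Dynamics and control policies}

Let the vectors $y,q,p$ be the deviations of stocks, production rates and
prices from equilibrium. We use the linearised dynamics of \cite{Helbing,AG},
\begin{equation}\label{eq:dyn}
\dot y=-Aq+\widehat d\,p,\qquad \dot q=-\nu y-\mu\dot y,\qquad
\dot p=\dot q/\alpha .
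\end{equation}
Here $A$ is the input-output matrix and all four parameters are positive. The
constants $\nu$ and $\mu$ measure the response of production to the level and
to the growth of stocks, $1/\alpha$ is the responsiveness of prices, and
$\widehat d$ is the slope of demand. As in the phase diagrams of \cite{AG},
there is no direct control of the production rates.

\subsection{Structure of interaction matrices}

Let $G$ be a simple undirected graph on $N$ nodes with at least one link. We
write $S$ for its adjacency matrix, $\NN_i$ for the set of neighbours of $i$,
$d_i=|\NN_i|$, and $j\sim i$ for $j\in\NN_i$. Each link carries a pair
$(x_{ij},x_{ji})$ of jointly Gaussian real variables with mean $0$, variance
$1$ and correlation $\Gamma\in[-1,1]$. Different links are independent. Define
\begin{equation}\label{eq:XU}
X_{ij}=x_{ij},\qquad U_{ij}=x_{ij}-\frac1{d_i}\sum_{l\sim i}x_{il}
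\qquad(j\sim i),
\end{equation}
and set all other entries to zero. We take $A=-1+JM$, where $J>0$ and $M$ is
$X$ or $U$.

Flux balance requires $\sum_jA_{ij}=-1$. The row-centred matrix $U$, which is
the choice of \cite{AG}, satisfies this condition. For the standard elliptic
matrix $X$ we satisfy it by adding one unit $0$, not counted in $G$, with
$M_{i0}=-\sum_jX_{ij}$ and with row $0$ of $M$ equal to zero. This only adds a
zero eigenvalue to those of $X$, so we do not mention unit $0$ again.

\subsection{Measures of connectivity}

Let $c$ be the mean degree, $\Delta$ the maximal degree and
$\Lambda=\Lambda(G)$ the largest eigenvalue of $S$. The \emph{degeneracy} $K$ is
the least integer for which the nodes can be ordered so that each has at most
$K$ earlier neighbours. One has
\[
c/2\le K\le\Lambda\le\Delta,\qquad \Lambda\ge\max(c,\sqrt\Delta).
\]
On a regular graph $K=\Lambda=\Delta$. On a tree $K=1$ and
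$\Lambda\le2\sqrt\Delta$. The row of $U$ belonging to a leaf vanishes, so we
also need the subgraph $G^\circ$ induced by the nodes of degree at least two.
We put $\Lambda_X=\Lambda(G)$ and $\Lambda_U=\Lambda(G^\circ)$, the latter being
zero if $G^\circ$ has no links.

Below, $C$ and $\kappa$ are positive constants that may change from line to
line. They are absolute unless a dependence is indicated. `With high
probability' means with probability tending to one as $N\to\infty$.

\section{Model Solutions}\label{sec:sol}

\subsection{Linear stability analysis}

Let
\[
s(M)=\max\{\re E:\ E\text{ is an eigenvalue of }M\},\qquad
h=1+\widehat d/\alpha .
\]
Since $\tr M=0$, we have $s(M)\ge0$. The vector $p-q/\alpha$ is conserved by
Eq.~\eqref{eq:dyn}. As in \cite{AG}, we disregard the corresponding zero modes
and call the system stable if all other modes decay. These obey
$\ddot y=-(h-JM)(\nu y+\mu\dot y)$, so their growth rates are the roots of
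\[
\lambda^2+\mu w\lambda+\nu w=0,\qquad w=h-JE,
\]
where $E$ runs over the eigenvalues of $M$. By the Routh--Hurwitz criterion
for a complex quadratic, both roots have negative real part if and only if
\begin{equation}\label{eq:RH}
|w|^2\re w>\frac{\nu}{\mu^2}(\im w)^2 .
\end{equation}
If $\re w<0$, the sum of the roots has positive real part. Hence the system is
\begin{equation}\label{eq:crit}
\text{unstable if } h<Js(M),\qquad\text{stable if } h\ge Js(M)+\nu/\mu^2 .
\end{equation}
The price response needed for stability is therefore $Js(M)$, up to an
additive constant that does not depend on the network.

\subsection{The leading eigenvalue on an arbitrary graph}

A star with centre $o$ shows why the sign of $\Gamma$ matters. The non-zero
eigenvalues of $X$ are then
\begin{equation}\label{eq:star}
\pm\Big(\sum_{j\sim o}x_{oj}x_{jo}\Big)^{1/2},
\end{equation}
and the sum has mean $\Gamma\Delta$ and fluctuations of order $\sqrt\Delta$. A
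large isolated hub is thus strongly unstable for $\Gamma>0$, while for
$\Gamma<0$ it is an oscillator. Since $X$ is not normal, its eigenvalues do not
interlace with those of its submatrices, and Eq.~\eqref{eq:star} says nothing
about a hub inside a larger graph. The first theorem shows that no surrounding
network can remove the instability.

\begin{theorem}[Positive correlation]\label{thm:pos}
Fix $0<\Gamma\le1$ and $\varepsilon>0$. For every sequence of graphs with
$\Delta\ge\log N$, with high probability
\[
(1-\varepsilon)\sqrt{\Gamma\Delta}\le s(X)\le C\sqrt\Delta .
\]
\end{theorem}

The second theorem needs no assumption on the size or the degrees of the graph.

\begin{theorem}[No correlation]\label{thm:zero}
Let $\Gamma=0$, let $M$ be $X$ or $U$, and suppose $\Lambda_M>0$. Then
\[
\PP\big(\det(\eta-M)<0\big)\ge\tfrac18
\qquad\text{for every }0<\eta\le\kappa\sqrt{\Lambda_M}.
\]
In particular, with probability at least $1/8$ the matrix $M$ has a real
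eigenvalue larger than $\kappa\sqrt{\Lambda_M}$. Conversely,
$s(M)\le C\sqrt{\Lambda_M\log N}$ with probability at least $1-1/N$.
\end{theorem}

The third shows that, under negative correlation, large degrees do no harm
unless the graph has a dense part.

\begin{theorem}[Negative correlation]\label{thm:neg}
Let $-1\le\Gamma<0$. For every graph with $N\ge C$ nodes, with probability at
least $1-1/N$,
\[
s(X)\le C\sqrt{K/|\Gamma|}\,\log N .
\]
\end{theorem}

By Eq.~\eqref{eq:star}, the lower bound in Theorem~\ref{thm:pos} is attained,
and the probability $1/8$ in Theorem~\ref{thm:zero} cannot be raised above
$1/2$. A union of disjoint links shows that the upper bound in
Theorem~\ref{thm:zero} needs its logarithm for $M=X$. For fixed $-1<\Gamma<0$
and regular graphs with $K\to\infty$, the elliptic law \cite[Theorem~1.2]{HS}
gives $s(X)\ge(1+\Gamma-o(1))\sqrt K$. The power of $K$ in
Theorem~\ref{thm:neg} is therefore optimal.

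Both lower bounds come from varying one or two rows of the matrix. If the
network is often stable, then it often survives such a variation, and this
constrains its resolvent. For $\Gamma>0$ an entry of the resolvent must omit
two values, so that Montel's theorem applies. For $\Gamma=0$ the squared
response to a random input must be a positive supersolution for the adjacency
matrix of a large subgraph, which bounds $\Lambda$.

\section{Results}\label{sec:res}

\subsection{Finitely connected graphs and small-world networks}

We use the following consequence of the norm bound of Bandeira and van Handel
\cite{BvH}, applied to the two triangular parts of $X$, and of Gaussian
concentration:
\begin{equation}\label{eq:norm}
\PP\big(\|X\|>C(\sqrt\Delta+\sqrt{\log N})+t\big)\le e^{-t^2/4}\qquad(t\ge0).
\end{equation}
In an ER graph of fixed mean degree, or a small-world network with fixed
parameters, Chernoff's bound gives $\Delta=O(\log N)$ with high probability.
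Then $s(X)=O(\sqrt{\log N})$ for every $\Gamma$ by Eq.~\eqref{eq:norm}, and
$s(U)=O(\log N)$ for $\Gamma=0$ by Theorem~\ref{thm:zero}. In these cases a
logarithmic price response suffices.

\subsection{Scale-free networks}

\begin{corollary}\label{cor:BA}
Let $G$ be the BA tree used in \cite{AG}, and fix $\Gamma$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\Gamma>0$, then $N^{1/4-\varepsilon}\le s(X)\le
N^{1/4+\varepsilon}$ with high probability.
\item[(ii)] If $\Gamma=0$ and $M$ is $X$ or $U$, then $s(M)\le
N^{1/8+\varepsilon}$ with high probability, and $s(M)\ge N^{1/8-\varepsilon}$
with probability at least $1/8-o(1)$.
\item[(iii)] If $\Gamma<0$, then $s(X)=O(\log N)$ with high probability.
\end{enumerate}
\end{corollary}

\begin{proof}
M\'ori \cite{Mori} showed that $\Delta/\sqrt N$ converges almost surely to a
positive finite limit. As $G$ is a tree, $\Lambda=N^{1/4+o(1)}$ and $K=1$. It
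remains to bound $\Lambda_U$ from below. Take a node of maximal degree $D$ at
time $\lfloor N/2\rfloor$. Each later arrival attaches to any given node with
probability at least $1/(2N)$. Until half of the $D$ neighbours have received a
further link, each arrival therefore reaches a new one of them with probability
at least $D/(4N)$. With high probability at least $D/10$ of them end up in
$G^\circ$, and then $\Lambda_U\ge\sqrt{D/10}=N^{1/4+o(1)}$. Now apply
Theorems~\ref{thm:pos}--\ref{thm:neg}.
\end{proof}

Part (ii) includes the ensemble simulated in \cite{AG}. The advantage of BA
networks seen there does not persist at large size. To be stable with
probability $0.9$ at fixed $J$, a BA network needs $h=N^{1/8+o(1)}$, whereas an
ER graph of the same mean degree needs only $h=O(\log N)$.

\subsection{Nested networks}

For $\Gamma<0$ a hub of degree $d$ oscillates at frequency $\sqrt{|\Gamma|d}$.
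This suggests giving the hubs different degrees, so that they cannot resonate.
The \emph{nested network} $G_{k,n}$ has $k$ hubs and $k$ groups of $n$
peripheral units. Each unit of group $t$ is linked to hubs $1,\dots,t$, and
there are no other links. Thus $N=k(n+1)$, the hub degrees are $n,2n,\dots,kn$,
and the mean degree $c=n(k+1)/(n+1)$ lies between $k/2$ and $k+1$.

\begin{theorem}[Nested networks]\label{thm:nest}
Fix $-1\le\Gamma<0$ and let $G=G_{k,n}$. With high probability the following
hold.
\begin{enumerate}
\item[(a)] If $k\le\kappa|\Gamma|\sqrt N/\log^{3/2}N$, then all eigenvalues of
$X$ and of $U$ lie on the imaginary axis.
\item[(b)] For arbitrary $k$,
$\ s(X)\le C_\Gamma\big(\log N+kN^{-1/2}\log^2N\big)$.
\end{enumerate}
\end{theorem}

In case (a), Eq.~\eqref{eq:crit} shows that any policy with $h\ge\nu/\mu^2$
stabilises the network for \emph{every} coupling strength $J$. This is so even
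for very small $|\Gamma|$, when almost half of the links have
$x_{ij}x_{ji}>0$. The condition on the policy is needed: by
Eq.~\eqref{eq:RH}, if $h<\nu/\mu^2$ then any non-zero imaginary eigenvalue
destroys stability at large $J$.

\begin{corollary}[When topology overcomes May's bound]\label{cor:May}
Fix $\Gamma$.
\begin{enumerate}
\item[(i)] If $\Gamma\ge0$, then for large $N$ every graph of mean degree
$c\ge\log N$ satisfies $\PP(s(X)\ge\kappa_\Gamma\sqrt c)\ge1/8$.
\item[(ii)] If $\Gamma<0$, then nested networks with $c=o(N/\log^4N)$ satisfy
$s(X)/\sqrt c\to0$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:pos} and \ref{thm:zero}, since
$\Delta\ge\Lambda\ge c$. For (ii), use Theorem~\ref{thm:nest}(a) when
$k\le N^{1/3}$ and Theorem~\ref{thm:nest}(b) otherwise.
\end{proof}

\section{Conclusion}\label{sec:con}

Whether a network can be stabilised by its wiring depends on the sign of the
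reciprocal correlation. For $\Gamma\ge0$, independent Gaussian links and mean
degree at least $\log N$, regular graphs already need the least control, up to
a constant factor. For any $\Gamma<0$, a suitable spread of hub degrees can
remove the dependence on the coupling strength altogether, at connectivities
close to $\sqrt N$.

Several questions remain. We do not know whether the exponent $1/2$ in
Theorem~\ref{thm:nest}(a) is the best possible among all graphs, since we have
no general lower bound for $\Gamma<0$. We expect that $\sqrt K\log N$ in
Theorem~\ref{thm:neg} can be replaced by $\sqrt{K+\log N}$. Finally,
Theorems~\ref{thm:pos}, \ref{thm:neg} and \ref{thm:nest}(b) are proved only for
$X$. Their proofs use the independence of a node's row and column from the
rest of the matrix, which row centring destroys.

\appendix

\section{Positively Correlated Couplings}\label{app:pos}

We prove Theorem~\ref{thm:pos}. The upper bound follows from
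Eq.~\eqref{eq:norm}. Let $o$ be a node of degree $\Delta$, let $x$ be row $o$ of
$X$, and let $e_o$ be the corresponding basis vector. Dot products are bilinear.

If $\Gamma=1$, put $\hat x=x/\|x\|$. The Rayleigh quotient of $X$ at
$e_o+\hat x$ is $\|x\|+\frac12\hat x\cdot X\hat x$. Given $x$, the second term is
a centred Gaussian of bounded variance, and the lower bound follows.

Now let $0<\Gamma<1$ and $\tau=\sqrt{1-\Gamma^2}$. We can write
\begin{equation}\label{eq:row}
x=\Gamma Xe_o+\tau\xi,
\end{equation}
where $\xi$ is a standard Gaussian vector on $\NN_o$, independent of the other
rows. Put $Y=X/\sqrt\Delta$, and let $Y^0$ be $Y$ with row and column $o$
replaced by zero. By Eq.~\eqref{eq:norm} there is a constant $B\ge2$ with
\begin{equation}\label{eq:B}
\PP(\|Y\|>B-1+t)\le e^{-\Delta t^2/4}\qquad(t\ge0).
\end{equation}
Fix $0<\eta<\eta_1<\eta_2<\sqrt\Gamma$. Constants in this appendix may depend on
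these numbers and on $\Gamma$. We must show that
$\mathcal A=\{s(Y)\le\eta,\ \|Y\|\le B\}$ has probability $o(1)$.

\paragraph{Step 1: deleting the hub preserves stability.}
We claim that
\begin{equation}\label{eq:del}
\PP\big(\mathcal A\cap\{s(Y^0)>\eta_1\}\big)\to0 .
\end{equation}
When $s(Y^0)>\eta_1$, choose an eigenvalue $\zeta$ of $Y^0$ with
$\re\zeta>\eta_1$ and an eigenvector $r$, as measurable functions of $Y^0$.
Then $r_o=0$ and
\[
(\zeta-Y)r=-\Delta^{-1/2}(x\cdot r)\,e_o .
\]
If $r$ vanishes on $\NN_o$, then $\mathcal A$ fails. Otherwise normalise $r$ by
$\sum_{j\sim o}|r_j|^2=1$. The real or the imaginary part of $r$, restricted to
$\NN_o$ and normalised, is a real unit vector $v$ with $|v\cdot r|\ge1/2$. On
$\mathcal A$ the function
\[
\psi(z)=\Delta^{-1/2}\,v\cdot(z-Y)^{-1}e_o
\]
is analytic in $\re z>\eta$, and
\begin{equation}\label{eq:psi}
\psi(\zeta)=-\frac{v\cdot r}{x\cdot r},\qquad
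|\psi(z)|\le\Delta^{-1/2}\quad\text{for }|z|\ge B+1 .
\end{equation}
Fix $0<\delta<1$. Since $x$ is independent of $Y^0$, we have
$|x\cdot r|\le1/\delta$, and so $|\psi(\zeta)|\ge\delta/2$, outside an event of
probability $\delta^2$.

Condition on the other rows and on the component of $\xi$ orthogonal to $v$.
Only the standard Gaussian $\xi_0=\xi\cdot v$ remains random. Let $I$ be the set
of its values for which $\mathcal A$ holds. The probability that $\mathcal A$
holds while $I$ has Gaussian measure at most $\delta$ is at most $\delta$.
Choose $L$ with $\PP(|\xi_0|>L)\le\delta/2$. Outside a further event of
probability $3\delta/2$ we may thus assume that $|\xi_0|\le L$ and that
$I\cap[-L,L]$ has Lebesgue measure greater than $\delta$. This set then
contains points $\xi_1,\xi_2$ such that $\xi_0,\xi_1,\xi_2$ are at mutual
distances at least $\delta/4$.

For $a=1,2$ put $\theta_a=\tau(\xi_a-\xi_0)$. Replacing $\xi_0$ by $\xi_a$ adds
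$\theta_a\Delta^{-1/2}e_ov^T$ to $Y$, and multiplies $\det(z-Y)$ by
$1-\theta_a\psi(z)$. The new matrix is again in $\mathcal A$. Therefore $\psi$
omits the values $1/\theta_1$ and $1/\theta_2$ in $\re z>\eta$. These values are
bounded and separated from each other, uniformly in $N$.

By Montel's theorem, analytic functions omitting two such values form a normal
family. Along any sequence with $\Delta\to\infty$, every limit function vanishes
for $|z|>B+1$ by Eq.~\eqref{eq:psi}, and hence vanishes identically. So for
all large $\Delta$ every such function satisfies $|\psi|<\delta/2$ on the compact
set $\{\re z\ge\eta_1,\ |z|\le B\}$. This set contains $\zeta$, a contradiction.
The upper limit of the probability in Eq.~\eqref{eq:del} is thus at most
$3\delta$, and $\delta$ was arbitrary.

\paragraph{Step 2: stability makes a difference of traces small.}
Let $\mathcal A'=\mathcal A\cap\{s(Y^0)\le\eta_1\}$. Let $\Omega$ be the
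complement of $\{|z|\le B,\ \re z\le\eta_1\}$ in the Riemann sphere; it is simply
connected. On $\mathcal A'$ the function
\[
u(z)=\frac{\det(z-Y^0)}{\det(z-Y)}
\]
has neither zeros nor poles in $\Omega$. It therefore has an analytic logarithm
there, with $\log u(\infty)=0$.

Fix a finite $z\in\Omega$. By Schur's formula $1/u(z)=1-x\cdot w$, where $w$ is
supported on $\NN_o$ and depends only on the other rows. On $\mathcal A$ we have
$\|x\|\le B\sqrt\Delta$. If also $|u(z)|>a\ge2$, then
\[
|x\cdot\re w-1|<1/a,\qquad \|\re w\|\ge1/(2B\sqrt\Delta).
\]
By Eq.~\eqref{eq:row}, these two inequalities hold together with probability at
most $C\sqrt\Delta/a$. Integrating over $a$ gives
$\EE[1_{\mathcal A'}\log^+|u(z)|]\le C\log\Delta$, uniformly in $z$.

Let $\mathcal C$ be the boundary of $\{|z|\le B+1,\ \re z\le\eta_2\}$. Map
$\Omega$ conformally onto the unit disc, sending $\infty$ to $0$, and take a
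circle centred at $0$ that surrounds the image of $\mathcal C$. The mean of
$\log|u|$ over this circle is zero, so the mean of its absolute value is twice
that of $\log^+|u|$. The Schwarz integral formula then gives
\[
\EE\big[1_{\mathcal A'}\max_{\mathcal C}|\log u|\big]\le C\log\Delta .
\]
Set $t=\sqrt{\log\Delta}$ and $W=\tr e^{tY}-\tr e^{tY^0}$. On $\mathcal A'$, the
residue theorem and an integration by parts give
$W=\frac{t}{2\pi\ii}\oint_{\mathcal C}e^{tz}\log u(z)\,dz$. Hence
\begin{equation}\label{eq:Wsmall}
\EE\big[1_{\mathcal A'}|W|\big]\le Ct^3e^{\eta_2t}.
\end{equation}

\paragraph{Step 3: the same difference is large.}
For $n\ge1$, the quantity $\tr Y^n-\tr(Y^0)^n$ is a sum over the closed walks of
length $n$ that visit $o$. All covariances are non-negative, so every term of
Wick's formula is non-negative. Keep only the walks $o,j_1,o,\dots,j_m,o$, and
pair each outward step with the following return. This gives
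\[
\EE W\ge\sum_{m\ge1}\frac{t^{2m}\Gamma^m}{(2m)!}=\cosh(t\sqrt\Gamma)-1 .
\]
For $i\ne j$ we have $\partial W/\partial Y_{ij}=t(e^{tY}-e^{tY^0})_{ji}$. By
Duhamel's formula, in the Frobenius norm,
\[
\|e^{tY}-e^{tY^0}\|_F\le t\|Y-Y^0\|_F\,e^{t\|Y\|}\le2t\|Y\|e^{t\|Y\|}
\le2e^{2t\|Y\|}.
\]
The Gaussian Poincar\'e inequality and Eq.~\eqref{eq:B} yield
\[
\operatorname{Var}W\le\frac{8t^2}{\Delta}\,\EE e^{4t\|Y\|}
\le\frac{Ce^{Ct}}{\Delta}\to0 .
\]
So $W\ge\frac14e^{t\sqrt\Gamma}$ with high probability. By
Eq.~\eqref{eq:Wsmall} and Markov's inequality,
$\PP(\mathcal A')\le o(1)+Ct^3e^{-(\sqrt\Gamma-\eta_2)t}\to0$. Together with
Eq.~\eqref{eq:del}, this proves Theorem~\ref{thm:pos}. \qed

\section{Uncorrelated Couplings}\label{app:zero}

We prove Theorem~\ref{thm:zero}. For $\Gamma=0$ the rows of $M$ are
$M_i=\Pi_i\xi_i$, with independent standard Gaussian vectors $\xi_i$. For $M=X$,
$\Pi_i$ is the orthogonal projection onto the vectors supported on $\NN_i$. For
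$M=U$, it is the projection onto those among them whose entries sum to zero.

\subsection{Lower bound}

If $Z$ is a centred Gaussian variable, possibly degenerate, then the form of its
density gives, for $a\ne0$ and $0<\delta\le1/2$,
\begin{equation}\label{eq:ball}
\PP\big(|Z|<\delta\sqrt{\operatorname{Var}Z}\big)\le\delta,\qquad
\PP\big(|Z-a|\le\delta|a|\big)\le\delta .
\end{equation}
Fix $\eta>0$ and suppose that $\PP(\det(\eta-M)<0)<1/8$. We show that
$\Lambda_M\le C\eta^2$. Let $\delta\le1/8$ be a small absolute constant, to be
chosen below.

The principal minors of $\eta-M$ are non-zero polynomials in the $\xi_i$, so
they are almost surely non-zero. Let $R=(\eta-M)^{-1}$ and $f=Rb$, where $b$ is
an independent standard Gaussian vector. Almost surely every $f_i$ is non-zero.
Put
\[
\phi^i=Re_i/R_{ii},\qquad f^i=f-f_i\phi^i,\qquad
\sigma_i=M_i\cdot\phi^i,\qquad \beta_i=b_i+M_i\cdot f^i .
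\]
In all rows other than $i$ we have $(\eta-M)\phi^i=0$ and $(\eta-M)f^i=b$, while
$\phi^i_i=1$ and $f^i_i=0$. Hence $\phi^i$ and $f^i$ are determined by the data
$\mathcal F_i=(M_j,b_j)_{j\ne i}$. Given $\mathcal F_i$, the pair
$(\sigma_i,\beta_i)$ is centred Gaussian. The equations in row $i$ read
\begin{equation}\label{eq:cav}
(\eta-\sigma_i)R_{ii}=1,\qquad(\eta-\sigma_i)f_i=\beta_i .
\end{equation}

For a set $I$ of nodes, let $M^I$ be $M$ with the signs of the rows in $I$
reversed. It has the same law as $M$, so the event
$\mathcal P_I=\{\det(\eta-M^I)>0\}$ has probability greater than $7/8$. Since
$MR=\eta R-1$,
\begin{equation}\label{eq:flip}
\det(\eta-M^I)=\det(\eta-M)\,\det(2\eta R_{II}-1),
\end{equation}
where $R_{II}$ is the principal submatrix indexed by $I$.

\paragraph{One row.}
On $\mathcal P_\emptyset\cap\mathcal P_{\{i\}}$, Eqs.~\eqref{eq:cav} and
\eqref{eq:flip} give $(\eta+\sigma_i)/(\eta-\sigma_i)>0$. Thus $|\sigma_i|<\eta$
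and $|\beta_i|\le2\eta|f_i|$. By Eq.~\eqref{eq:ball}, outside an event of
probability $2\delta$ we have $\|\Pi_i\phi^i\|\le|\sigma_i|/\delta$ and
$\|\Pi_if^i\|\le|\beta_i|/\delta$. As $f=f^i+f_i\phi^i$, we obtain
\begin{equation}\label{eq:one}
\|\Pi_if\|\le3\eta|f_i|/\delta .
\end{equation}

\paragraph{Two rows.}
Let $j\ne l$, and suppose that $\mathcal P_I$ holds for all $I\subseteq\{j,l\}$.
We claim that, outside an event of probability $10\delta$,
\begin{equation}\label{eq:two}
|f_j-f_l|\ge\delta^2|f_j|/3 .
\end{equation}
We have $|\sigma_j|,|\sigma_l|<\eta$, so $R_{jj}$ and $R_{ll}$ are positive.
Dividing $\det(2\eta R_{II}-1)>0$, for $I=\{j,l\}$, by $4\eta^2R_{jj}R_{ll}$ gives
\[
\phi^j_l\,\phi^l_j<\frac{(\eta+\sigma_j)(\eta+\sigma_l)}{4\eta^2}.
\]
Outside an event of probability $2\delta$ we have $\sigma_j<(1-2\delta)\eta$. The
right-hand side is then less than $1-\delta$, so one of $|1-\phi^j_l|$ and
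$|1-\phi^l_j|$ is at least $\delta/2$.

In the first case, $f_j-f_l=(1-\phi^j_l)(f_j-a)$, where $a=f^j_l/(1-\phi^j_l)$ is
determined by $\mathcal F_j$. If $|f_j-a|<\delta|f_j|$, then $a\ne0$ and
$|f_j-a|\le2\delta|a|$. Multiplying by $\eta-\sigma_j\in(0,2\eta)$ gives
\[
|\beta_j+a\sigma_j-a\eta|\le4\delta|a|\eta ,
\]
which has probability at most $4\delta$ by Eq.~\eqref{eq:ball}. Apart from this
event, $|f_j-f_l|\ge\delta^2|f_j|/2$. In the second case the same argument gives
$|f_j-f_l|\ge\delta^2|f_l|/2$, again outside an event of probability $4\delta$.
Since $|f_j|\le|f_l|+|f_j-f_l|$, Eq.~\eqref{eq:two} follows in both cases.

\paragraph{A positive supersolution.}
Let $M=U$. For each node $i$ of $G^\circ$ fix a permutation $\pi_i$ of $\NN_i$
without fixed points. Then
\[
\sum_{j\sim i}(f_j-f_{\pi_i(j)})^2\le4\|\Pi_if\|^2 .
\]
Call a link $\{i,j\}$ of $G^\circ$ good if Eq.~\eqref{eq:one} holds at $i$ and at
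$j$, and Eq.~\eqref{eq:two} holds for the ordered pairs $(j,\pi_i(j))$ and
$(i,\pi_j(i))$. These requirements use at most seven of the events
$\mathcal P_I$. Each link is therefore good with probability at least
$1/8-24\delta$, which exceeds $1/10$ for $\delta=10^{-3}$.

Let $S'$ be the adjacency matrix of the good links. For every $i$,
\[
\sum_jS'_{ij}f_j^2\le324\,\delta^{-6}\eta^2f_i^2 .
\]
The vector $(f_i^2)$ is strictly positive, so the largest eigenvalue of $S'$ is
at most $324\,\delta^{-6}\eta^2$. On the other hand, if $v\ge0$ is a unit
eigenvector of the adjacency matrix of $G^\circ$ for $\Lambda_U$, then
$\EE[v\cdot S'v]\ge\Lambda_U/10$. Hence $\Lambda_U\le C\eta^2$.

For $M=X$ we have $\|\Pi_if\|^2=\sum_{j\sim i}f_j^2$. The same argument applies to
the links of $G$, and only Eq.~\eqref{eq:one} is needed.

\subsection{Upper bound}

We use sequential Gaussian conditioning, as in \cite{Bolthausen}. Put
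$L=\lceil\log N\rceil$, fix a node $o$, and let $v^t=M^te_o$. To compute
$v^{t+1}_i=\xi_i\cdot\Pi_iv^t$, reveal the coordinate of $\xi_i$ along the part of
$\Pi_iv^t$ orthogonal to $\Pi_iv^0,\dots,\Pi_iv^{t-1}$. This direction is
determined by what has been revealed before. The first $L$ steps thus reveal at
most $L$ coordinates of $\xi_i$, each of which is standard Gaussian given the
past. The sum of their squares is at most $C\log N$, except with probability
$N^{-3}$. So, with probability at least $1-1/N$, Cauchy--Schwarz gives
\[
(v^{t+1}_i)^2\le C\log N\sum_{j\sim i}(v^t_j)^2
\qquad\text{for all }o,\ i\text{ and }t<L .
\]
Iterating and summing over $o$ and $i$, we find
$\|X^L\|_F^2\le N(C\Lambda\log N)^L$. The bound follows from
$s(X)^{2L}\le\|X^L\|_F^2$. The rows of $U$ outside $G^\circ$ vanish, so the
non-zero eigenvalues of $U$ are those of its restriction to $G^\circ$. For $o$
in $G^\circ$ all $v^t$ are supported on $G^\circ$, and the same estimate holds
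for this restriction with $\Lambda_U$. \qed

\section{Negatively Correlated Couplings}\label{app:neg}

We prove Theorem~\ref{thm:neg} by following the resolvent in from infinity.
This continuity scheme is borrowed from proofs of local laws \cite{EKYY}. The
point here is that a negative correlation gives each node an extra damping,
which dominates the fluctuations at that node whatever its degree.

Put $g=|\Gamma|$ and $\ell=C_0\log N$, with $C_0$ a large absolute constant. Let
$\eta\ge64\ell/\sqrt g$. By Eq.~\eqref{eq:norm} we may assume that $\|X\|\le N$,
and so also that $\eta\le N$. Cover the rectangle $\eta\le\re z\le N^3$,
$|\im z|\le N$ by a grid of spacing between $N^{-20}/2$ and $N^{-20}$ that
includes its corners. Let $R=(z-X)^{-1}$, and let $R^{(i)}$ be the resolvent of
the matrix with node $i$ deleted. Almost surely these all exist at every grid
point. Define
\[
m_i=R_{ii},\qquad V_i=\sum_{j\sim i}|m_j|^2,\qquad
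\rho_i^2=\sum_{j\sim i}|R_{ji}|^2,\qquad
\Phi_i^2=\sum_{j,l\sim i}|R^{(i)}_{jl}|^2 ,
\]
and put $D=\operatorname{diag}(|m_i|)$ and $F=DSD$. For $j,b\ne i$, Schur's
formulae are
\begin{gather}
\frac1{m_i}=z-\sum_{l,l'\sim i}x_{il}R^{(i)}_{ll'}x_{l'i},\qquad
R_{ib}=m_i\sum_{l\sim i}x_{il}R^{(i)}_{lb},\qquad
R_{bi}=m_i\sum_{l\sim i}R^{(i)}_{bl}x_{li},\notag\\
R^{(i)}_{jb}=R_{jb}-R_{ji}R_{ib}/m_i .\label{eq:minor}
\end{gather}
The matrix $R^{(i)}$ is independent of row and column $i$. We use Gaussian tail
bounds for the linear forms and the Hanson--Wright inequality \cite{RV} for the
quadratic form. The latter implies that a quadratic form in standard Gaussian
variables deviates from its mean by more than $t\ge1$ times the Frobenius norm
of its matrix with probability at most $Ce^{-\kappa t}$. A union bound shows that,
except with probability $N^{-2}$, at all grid points and for all $b\ne i$,
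\begin{gather}
|R_{ib}|^2\le\ell|m_i|^2\sum_{j\sim i}|R^{(i)}_{jb}|^2,\qquad
|R_{bi}|^2\le\ell|m_i|^2\sum_{j\sim i}|R^{(i)}_{bj}|^2,\label{eq:L1}\\
\Big|\frac1{m_i}-z-g\sum_{j\sim i}R^{(i)}_{jj}\Big|\le\ell\,\Phi_i .\label{eq:L2}
\end{gather}
The rest of the argument is deterministic.

\begin{lemma}\label{lem:boot}
Suppose that at a grid point, for all $i$,
\begin{equation}\label{eq:H}
\re\frac1{m_i}\ge\frac\eta4,\qquad\rho_i^2\le\frac1{4\ell},\qquad
\|F\|\le\frac1{8\ell}.
\end{equation}
Then $\|R\|\le N$ and, for all $i$,
\begin{gather}
\Big|\frac1{m_i}-z-g\sum_{j\sim i}m_j\Big|\le6\ell\sqrt{V_i},\label{eq:dyson}\\
\re\frac1{m_i}\ge\frac\eta2,\qquad\rho_i^2\le\frac1{16\ell},\qquad
|m_i|^2V_i\le\frac4{g\eta^2}.\label{eq:better}
\end{gather}
\end{lemma}

\begin{proof}
Fix $b\ne i$ and take the Euclidean norm of Eq.~\eqref{eq:minor} over $j\sim i$.
By Eq.~\eqref{eq:L1} and $\sqrt\ell\rho_i\le1/2$, the norm of the last term is at
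most half that of the left-hand side. Hence
\begin{equation}\label{eq:four}
\sum_{j\sim i}|R^{(i)}_{jb}|^2\le4\sum_{j\sim i}|R_{jb}|^2 .
\end{equation}
Let $T_{ib}=|R_{ib}|^2/(|m_i||m_b|)$. Equations \eqref{eq:L1} and
\eqref{eq:four} give $T\le1+4\ell FT$ entrywise, where $1$ is the identity
matrix. By iteration, $T$ is bounded entrywise by $(1-4\ell F)^{-1}$, whose norm
is at most $2$. It follows that $|R_{ib}|^2\le2|m_i||m_b|\le1$, so $\|R\|\le N$.
It also follows that
\[
\Phi_i^2\le4\sum_{j,b\sim i}|m_j|\,T_{jb}\,|m_b|\le8V_i .
\]
Summing Eq.~\eqref{eq:L1} over $b\sim i$ shows that $\sum_{b\sim i}|R_{ib}|^2$ and
$\rho_i^2$ are both at most $\ell|m_i|^2\Phi_i^2$. By Eq.~\eqref{eq:minor} and
Cauchy--Schwarz,
$|\sum_{j\sim i}(R^{(i)}_{jj}-m_j)|\le\sqrt\ell\rho_i\Phi_i\le\Phi_i/2$. With
Eq.~\eqref{eq:L2}, this proves Eq.~\eqref{eq:dyson}.

Now $\re m_j=|m_j|^2\re(1/m_j)\ge\eta|m_j|^2/4$. Taking real parts in
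Eq.~\eqref{eq:dyson} gives
\[
\re\frac1{m_i}\ \ge\ \eta+\frac{g\eta}4V_i-6\ell\sqrt{V_i}
\ \ge\ \frac\eta2+\frac{g\eta}8V_i\ \ge\ \frac\eta2\sqrt{gV_i}.
\]
The last step is the inequality of arithmetic and geometric means, and the
middle step follows from it because $\eta\sqrt g\ge12\ell$. This proves the first
and third bounds in Eq.~\eqref{eq:better}. Finally,
$\rho_i^2\le8\ell|m_i|^2V_i\le32\ell/(g\eta^2)\le1/(16\ell)$.
\end{proof}

\paragraph{The role of the degeneracy.}
Take $\eta=64\ell\sqrt{K/g}$, and order the nodes so that each has at most $K$
earlier neighbours. For a real unit vector $v$, Cauchy--Schwarz gives
\[
|v\cdot Fv|\le2\sum_{i<j,\ i\sim j}|v_j|\,|v_im_im_j|
\le2\sqrt K\Big(\sum_iv_i^2|m_i|^2V_i\Big)^{1/2}.
\]
So Eq.~\eqref{eq:better} implies $\|F\|\le4\sqrt{K/g}/\eta=1/(16\ell)$. Whenever
Eq.~\eqref{eq:H} holds at a grid point, each of its three bounds therefore holds
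with a factor of two to spare.

\paragraph{Continuity.}
On the line $\re z=N^3$ we have $\|R\|\le2N^{-3}$ and $|1/m_i-z|\le1$, so
Eq.~\eqref{eq:H} holds there. Suppose it holds at a grid point $z$. Then
$\|R(z)\|\le N$, and $N^{-4}\le|m_i|\le1$ by Eqs.~\eqref{eq:dyson} and
\eqref{eq:better}. For $|z'-z|\le2N^{-20}$ the resolvent $R(z')$ exists, and
$\|R(z')-R(z)\|\le N^{-17}$. The quantities in Eq.~\eqref{eq:H} change by at most
$N^{-8}$, so Eq.~\eqref{eq:H} holds at the neighbouring grid points. By induction
it holds on the whole grid, and the rectangle contains no eigenvalue. As
$\|X\|\le N$, we conclude that $s(X)\le\eta$. \qed

\section{Nested Networks}\label{app:nest}

We prove Theorem~\ref{thm:nest}. Again $g=|\Gamma|$. The index $a$ denotes a hub
and $p$ a peripheral unit.

\subsection{Purely imaginary spectrum}

The graph is bipartite. The squares of the non-zero eigenvalues of $M$ are
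therefore eigenvalues of the real $k\times k$ matrix $Z$ with entries
$Z_{aa'}=\sum_pM_{ap}M_{pa'}$; this standard reduction is also used in
\cite{LH}. We show that the eigenvalues of $Z$ are real and non-positive.

Let $r_p,t_p\in\mathbb R^k$ be row $p$ and column $p$ of $X$, restricted to the
hubs. Let $\Pi_p$ be the projection defined in Appendix~\ref{app:zero}, and put
\[
Z'=\sum_pt_p(\Pi_pr_p)^T,\qquad Z_0=\EE Z'=-g\sum_p\Pi_p .
\]
The projections of the $k$ groups have nested ranges. Their ranks are
$1,\dots,k$ for $X$, and $0,\dots,k-1$ for $U$. Hence $Z_0$ is symmetric, with
eigenvalues $-gn,\dots,-gnk$ in the first case and $0,-gn,\dots,-gn(k-1)$ in the
second. Call these $\zeta_1,\dots,\zeta_k$.

Let $v,w$ be members of an orthonormal eigenbasis of $Z_0$. Then
$v\cdot(Z'-Z_0)w$ is a sum of at most $N$ independent terms, each a centred
product of two Gaussian variables of variance at most one. By Bernstein's
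inequality, with high probability its modulus is at most $C\sqrt{N\log N}$ for all
such $v,w$. For $M=X$ we have $Z=Z'$. For $M=U$,
\[
v\cdot(Z-Z')w=-\sum_av_a\Big(\frac1{d_a}\sum_{p\sim a}x_{ap}\Big)
\Big(\sum_{p\sim a}w\cdot\Pi_pr_p\Big).
\]
The two brackets are centred Gaussians with variances $1/d_a$ and at most $d_a$.
With high probability the sum is thus at most $C\sqrt k\log N$ in modulus. In
both cases, all entries of $W=Z-Z_0$ in the eigenbasis are at most
$C\sqrt{N\log N}$ in modulus.

Draw a circle of radius $gn/3$ around each $\zeta_a$. For $z$ on any of these
circles, and any choice of the square roots,
\[
\big\|(z-Z_0)^{-1/2}W(z-Z_0)^{-1/2}\big\|_F
\le C\sqrt{N\log N}\sum_a\frac1{|z-\zeta_a|}
\le\frac{C\sqrt N\log^{3/2}N}{gn}.
\]
Since $n\ge N/(2k)$, this is less than $1$ if the constant $\kappa$ in part (a) is
small enough. No eigenvalue of $Z_0+\theta W$ then meets a circle as $\theta$ goes
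from $0$ to $1$. Each disc therefore contains exactly one eigenvalue of $Z$.
This eigenvalue is real, because $Z$ is real and the disc is symmetric about the
real axis. It is negative if $\zeta_a\ne0$. The disc around $0$ occurs only for
$M=U$. In that case $Z$ annihilates the constant vector, so the eigenvalue in
this disc is $0$. This proves (a).

\subsection{Higher connectivity}

We repeat the argument of Appendix~\ref{app:neg} with
$\eta=C_\Gamma(\ell+\ell^2\sqrt{k/n})$, where $C_\Gamma$ is large. To
Eq.~\eqref{eq:H} we add the hypothesis
\begin{equation}\label{eq:Q}
Q:=\sum_a|m_a|\le\frac{\eta}{100\ell},
\end{equation}
which holds on the line $\re z=N^3$. It suffices to show that
Eqs.~\eqref{eq:H} and \eqref{eq:Q} imply $\|F\|\le1/(16\ell)$ and
$Q\le\eta/(200\ell)$. Lemma~\ref{lem:boot} improves the other two bounds, and the
continuity step is unchanged. By conjugation we may assume that $\im z\ge0$.

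For a peripheral unit $V_p\le Q^2$, so Eq.~\eqref{eq:dyson} gives
$|1/m_p-z|\le7\ell Q\le\eta/10$. Thus $|m_p|\le2/|z|$ and
$|m_p-1/z|\le\eta/(5|z|^2)$. For a hub we obtain $V_a\le4d_a/|z|^2$ and
\[
\Big|\frac1{m_a}-z-\frac{gd_a}z\Big|
\le\frac{gd_a\eta}{5|z|^2}+\frac{12\ell\sqrt{d_a}}{|z|}
\le\frac\eta2\Big(1+\frac{gd_a}{|z|^2}\Big)
\le\frac12\Big|z+\frac{gd_a}z\Big| .
\]
The second step uses $\eta\sqrt g\ge64\ell$, and the third compares with the real
part. With $\omega_a=\sqrt{gd_a}$, this gives
$|m_a|\le2|z|/|z^2+\omega_a^2|$. Since $|z+\ii\omega_a|\ge\max(|z|,\omega_a)$,
\[
|m_a|\le\frac2{|z-\ii\omega_a|},\qquad
|m_a|^2V_a\le\frac{16}{g|z-\ii\omega_a|^2}.
\]
The frequencies $\omega_a$ are separated by at least
$\delta=\frac12\sqrt{gn/k}$, and $\re z\ge\eta$. The norm of $F$ is at most the
Frobenius norm of its block from hubs to periphery. Summing over the hubs gives
\[
Q\le C\Big(\frac1\eta+\frac{\log N}\delta\Big),\qquad
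\|F\|^2\le\sum_a|m_a|^2V_a\le\frac Cg\Big(\frac1{\eta^2}+\frac1{\eta\delta}\Big).
\]
For large $C_\Gamma$ these imply the two required bounds. Hence $s(X)\le\eta$ with
high probability. As $\sqrt{k/n}\le k\sqrt{2/N}$, this proves (b). \qed

\end{document}
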